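\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tp}{^{\mathsf T}}
\renewcommand{\theenumi}{\textup{(\roman{enumi})}}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Whether compositions and affine combinations of firmly
nonexpansive mappings preserve asymptotic regularity can depend on the
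dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
By a theorem of Bauschke, Mart\'in-M\'arquez, Moffat and Wang, asymptotic
regularity of firmly nonexpansive mappings on a Hilbert space is inherited
by compositions and convex combinations. We determine how far this extends
when affine combinations are allowed. For formulas that evaluate each of $m$
firmly nonexpansive mappings once, we characterize the preservation of
asymptotic regularity in Hilbert spaces of even or infinite dimension, and
in every dimension if the formula is averaged. The dimension matters: for
each $d\geq2$ there is a formula in $d(d+3)/2$ mappings whose output is always
firmly nonexpansive, which preserves asymptotic regularity in all dimensions
below $d$, and which fails in dimension $d$, already for projectors onto
hyperplanes. No averaged formula in that many mappings can first fail in a
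higher dimension. Moreover, among the formulas that preserve asymptotic
regularity in all Hilbert spaces, the worst exponent in the rate, for
mappings that each have a fixed point, is $2^{-\Theta(m)}$.
\end{abstract}

{\small\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H09; Secondary 47H05, 47H10, 90C22.

\noindent{\bfseries Keywords:}
Affine combination, asymptotic regularity, Barvinok--Pataki bound,
Douglas--Rachford operator, facial reduction, firmly nonexpansive mapping,
Hilbert space.}

\section{Introduction and Standing Assumptions}

In what follows,
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a real Hilbert space, $m\geq 2$, and
$I:=\{1,\ldots,m\}$.}}
\end{equation}
A mapping $T\colon X\to X$ is \emph{firmly nonexpansive} if
$\scal{(x-Tx)-(y-Ty)}{Tx-Ty}\geq0$ for all $x$ and $y$; equivalently, if
$2T-\Id$ is nonexpansive. The projector $P_C$ onto a nonempty closed convex
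set $C$ is an example. We call $T$ \emph{asymptotically regular} if
$T^nx-T^{n+1}x\to0$ for every $x\in X$. For firmly nonexpansive $T$, this
amounts to $0\in\overline{\ran(\Id-T)}$.

Bauschke \cite{B03} proved that compositions of projectors are asymptotically
regular. Bauschke, Mart\'in-M\'arquez, Moffat and Wang
\cite[Theorems~4.6 and~5.5]{BMMW} obtained the same conclusion for
compositions and convex combinations of arbitrary asymptotically regular
firmly nonexpansive mappings. Their second theorem carried a result of
\cite{BMW} over from Euclidean spaces to Hilbert spaces. Subsequent work
enlarged the class of mappings: see Bauschke and Moursi \cite{BM} for
averaged mappings, and Sipo\c{s} \cite{Sip2} for compositions in a still
larger class. Rates were found by Kohlenbach \cite{Koh} and Sipo\c{s}
\cite{Sip1}. For compositions of projectors, Kohlenbach's rate is a
polynomial whose degree does not depend on the number of sets.

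One may instead enlarge the class of operations. Reflections,
over-relaxations and the Douglas--Rachford operator are formed with affine
combinations. Here some restriction is needed, since the Douglas--Rachford
operator of two sets at positive distance is not asymptotically regular
\cite{BCL}.

\emph{We ask which formulas made of compositions and affine combinations,
with each mapping used once, share the property established in \cite{BMMW}.}

Theorem~\ref{t:char} gives an algebraic answer when $\dim X$ is even or
infinite, and for all $X$ when the formula is averaged. We use it to show
that two features of the known results do not survive. First, the passage
from low to high dimension can fail at any prescribed dimension $d\geq2$.
For formulas in at most $m$ mappings, the smallest dimension that decides the
question for all Hilbert spaces is $\sqrt{2m}+O(1)$ (Theorem~\ref{t:dim} and
Corollary~\ref{c:dim}). Second, there is no polynomial rate of fixed degree.
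A formula in $8k$ mappings can preserve asymptotic regularity in all Hilbert
spaces and yet, applied to projectors, produce steps that decay no faster
than $n^{-1/2^k}$ (Theorem~\ref{t:slow}). An exponential dependence on $m$ is
the worst possible (Theorem~\ref{t:upper}).

We now fix the setting. A \emph{formula} is a pair $(L,c)$, where
\begin{equation}
\boxed{\text{$L\in\RR^{m\times m}$ is lower triangular with unit diagonal,
and $c\in\RR^m$.}}
\end{equation}
It is applied to mappings
\begin{equation}
\boxed{\text{$T_1,\ldots,T_m\colon X\to X$, all firmly nonexpansive,}}
\end{equation}
and it produces the mapping $S\colon X\to X$ defined recursively by
\begin{equation}\label{e:S}
\boxed{\;y_i:=x-\sum_{j<i}L_{ij}f_j,\qquad f_i:=y_i-T_iy_i,\qquad
Sx:=x-\sum_{i\in I}c_if_i.\;}
\end{equation}
We write $f(x):=(f_i)_{i\in I}$. The space $X^m$ carries the inner product
$\sum_i\scal{\varphi_i}{\psi_i}$, and real matrices act on tuples of vectors
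in the usual way. Thus $Sx=x-c\tp f$ and
\begin{equation}\label{e:z}
T_iy_i=x-(Lf)_i .
\end{equation}
Since $L$ is unit triangular, \eqref{e:S} describes exactly the procedures in
which each $y_i$ is a fixed affine combination of
$x,T_1y_1,\ldots,T_{i-1}y_{i-1}$, and $Sx$ is a fixed affine combination of
$x,T_1y_1,\ldots,T_my_m$. We discard unused mappings by assuming that
\begin{equation}\label{e:used}
\boxed{(\forall j\in I)\quad c_j\neq0\;\text{ or }\;L_{ij}\neq0
\text{ for some }i>j.}
\end{equation}
The formula \emph{preserves asymptotic regularity on $X$} if $S$ is
asymptotically regular whenever $T_1,\ldots,T_m$ are. Formulas are related to
the frugal resolvent splittings of Ryu \cite{Ryu} and of Malitsky and Tam
\cite{MT}. We allow no lifting, however, and we do not require the fixed
points of $S$ to encode the zeros of a sum.

Finally, we put
\begin{equation}
\boxed{W:=\diag(c)L+L\tp\diag(c)-cc\tp}
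\end{equation}
and, for $(u,\varphi)\in X\times X^m$,
\begin{equation}
\boxed{\;g_i(u,\varphi):=\scal{\varphi_i}{u-(L\varphi)_i},\qquad
E(u,\varphi):=2\sum_{i\in I}c_i|g_i(u,\varphi)|+\scal{\varphi}{W\varphi}.\;}
\end{equation}
The notation $\alpha\lesssim\beta$ means that $\alpha\leq\kappa\beta$ with a
constant $\kappa$ depending only on the formula. Standard unit vectors are
denoted by $e_1,e_2,\ldots$, and $\succeq$ is the semidefinite order.

\section{Properties of the Matrix $W$}

The recursion \eqref{e:S} is an explicit Runge--Kutta step with a different
vector field at each stage. The matrix $W$, the identity \eqref{e:quad}, and
the resulting criterion for nonexpansiveness belong to the stability theory
of Burrage and Butcher \cite{BB}, Crouzeix \cite{Cr}, and Dahlquist and
Jeltsch \cite{DJ}; see also \cite[Section~2]{SZ}. We include the short proofs
in our setting.

\begin{definition}
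The formula $(L,c)$ is
\begin{enumerate}
\item \emph{nonexpansive} if every $c_i>0$ and $W\succeq0$;
\item \emph{averaged} if every $c_i>0$ and $W\succeq\kappa cc\tp$ for some
$\kappa>0$;
\item \emph{firm} if every $c_i>0$ and $W\succeq cc\tp$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{p:basic}
Let $(x,f)$ and $(u,\varphi)$ be in $X\times X^m$.
\begin{enumerate}
\item\label{p:basic1} We have
\begin{multline}\label{e:polar}
\scal{x}{u}-\scal{x-c\tp f}{u-c\tp\varphi}\\
=\sum_{i\in I}c_i\big(\scal{f_i}{u-(L\varphi)_i}
+\scal{\varphi_i}{x-(Lf)_i}\big)+\scal{f}{W\varphi}.
\end{multline}
In particular,
\begin{equation}\label{e:quad}
\|u\|^2-\|u-c\tp\varphi\|^2
=2\sum_{i\in I}c_ig_i(u,\varphi)+\scal{\varphi}{W\varphi}.
\end{equation}
\item\label{p:basic2} If every $g_i(u,\varphi)\geq0$, then
$\|\varphi\|\lesssim\|u\|$.
\item\label{p:basic3} If $u=x-x'$ and $\varphi=f(x)-f(x')$, then every
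$g_i(u,\varphi)\geq0$, and $Sx-Sx'=u-c\tp\varphi$. Hence
\begin{equation}\label{e:deficit}
\|x-x'\|^2-\|Sx-Sx'\|^2=E(u,\varphi).
\end{equation}
\item\label{p:basic4} A nonexpansive, averaged, or firm formula always
produces a mapping $S$ that is nonexpansive, averaged, or firmly
nonexpansive, respectively.
\item\label{p:basic5} If each $T_i$ has a fixed point of norm at most $1$,
then $\|f(x)\|\lesssim1+\|x\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:basic1}: Both sides of \eqref{e:polar} equal
$\scal{c\tp f}{u}+\scal{x}{c\tp\varphi}-\scal{c\tp f}{c\tp\varphi}$.

\ref{p:basic2}: The inequality $g_i\geq0$ gives
$\|\varphi_i\|\leq\|u-\sum_{j<i}L_{ij}\varphi_j\|$. Use induction on $i$.

\ref{p:basic3}: By \eqref{e:z}, $g_i\geq0$ is the firm nonexpansiveness of
$T_i$ at $y_i$ and $y_i'$. Now apply \eqref{e:quad}.

\ref{p:basic4}: If $W\succeq\kappa cc\tp$ with $\kappa\geq0$, then the right
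side of \eqref{e:deficit} is at least
$\kappa\|c\tp\varphi\|^2=\kappa\|(x-Sx)-(x'-Sx')\|^2$.

\ref{p:basic5}: Since $\Id-T_i$ is nonexpansive, $\|f_i\|\leq\|y_i\|+1$. Use
induction again.
\end{proof}

\begin{proposition}\label{p:plane}
Suppose that $\|u-c\tp\varphi\|\leq\|u\|$ whenever
$(u,\varphi)\in\RR^2\times(\RR^2)^m$ satisfies $g_i(u,\varphi)=0$ for all
$i$. Then the formula is nonexpansive.
\end{proposition}

\begin{proof}
The choice $\varphi_j=u\neq0$ and $\varphi_i=0$ for $i\neq j$ gives
$|1-c_j|\leq1$, so $c_j\geq0$. Let $v\in\RR^m$. By the inverse function
theorem, for small $\varepsilon$ there is $t\in\RR^m$ with
$t=O(\varepsilon^2)$ and $t_i-t_i(Lt)_i=\varepsilon^2v_i(Lv)_i$ for all $i$.
All $g_i$ vanish at $u=e_1$, $\varphi_i=t_ie_1+\varepsilon v_ie_2$. Hence
\eqref{e:quad} gives $0\leq\varepsilon^2v\tp Wv+O(\varepsilon^4)$, and so
$W\succeq0$.

Suppose that $c_j=0$, with $j$ as large as possible. Then $W_{jj}=0$, so the
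$j$th column of $W$ vanishes. For $i>j$ we have $W_{ij}=c_iL_{ij}$ and
$c_i>0$, whence $L_{ij}=0$. This contradicts \eqref{e:used}.
\end{proof}

Asymptotic regularity will be governed by the case of equality in
\eqref{e:deficit}. We borrow a word from rigidity theory for it.

\begin{definition}
A \emph{flex in $X$} of a nonexpansive formula is a pair
$(u,\varphi)\in X\times X^m$ with $\varphi\neq0$ and $E(u,\varphi)=0$; that is,
\begin{equation}\label{e:flex}
\varphi\neq0,\qquad W\varphi=0,\qquad(\forall i\in I)\;\;g_i(u,\varphi)=0.
\end{equation}
The flex is \emph{closed} if $c\tp\varphi=0$.
\end{definition}

For an averaged formula, $W\varphi=0$ implies $c\tp\varphi=0$, so every flex
is closed.

\begin{proposition}\label{p:compact}
Suppose that the formula is nonexpansive and has no flex in $X$. Then for
every $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that
\begin{equation}\label{e:compact}
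(\forall(u,\varphi)\in X\times X^m)\quad
\|\varphi\|^2\leq\varepsilon^2\|u\|^2+\kappa_\varepsilon E(u,\varphi).
\end{equation}
\end{proposition}

\begin{proof}
The vectors $u,\varphi_1,\ldots,\varphi_m$ lie in a subspace of dimension
$\min\{\dim X,m+1\}$, and all such subspaces are isometric. We may therefore
assume that $\dim X<\infty$. The continuous function $E$ is positive on the
compact set where $\|\varphi\|=1$ and $\|u\|\leq1/\varepsilon$. Let
$1/\kappa_\varepsilon$ be its minimum there. By homogeneity, \eqref{e:compact}
holds when $\|\varphi\|>\varepsilon\|u\|$, and it is trivial otherwise.
\end{proof}

\section{Preservation of Asymptotic Regularity}

A nonexpansive mapping $S$ is \emph{strongly nonexpansive} if
$(x_n-x_n')-(Sx_n-Sx_n')\to0$ whenever $(x_n-x_n')$ is bounded and
$\|x_n-x_n'\|-\|Sx_n-Sx_n'\|\to0$.

\begin{fact}[Bruck and Reich]\label{f:BR}
{\rm(See \cite[Proposition~2.1 and Corollary~1.5]{BR} and
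\cite[Corollary~4.4]{BMMW}.)}
Firmly nonexpansive mappings are strongly nonexpansive. A strongly
nonexpansive mapping $S\colon X\to X$ is asymptotically regular exactly when
$\inf_{x\in X}\|x-Sx\|=0$.
\end{fact}

\begin{fact}[Browder]\label{f:Br}
{\rm(See \cite{Bro}.)}
Every nonexpansive self-mapping of a closed ball of $X$ has a fixed point.
\end{fact}

The next estimate takes the place of the Brezis--Haraux theorem used in
\cite{BMMW}.

\begin{proposition}\label{p:ball}
Suppose that the formula is nonexpansive. Let $w\in X^m$, and set
\[
a_i:=w_i-T_iw_i,\qquad S'x:=Sx+c\tp a,\qquad
\rho:=4\Big(\sum_{i\in I}c_i\Big)\max_{i\in I}\|T_iw_i+(La)_i\|.
\]
Then for every $R>0$ there is $x_R$ with $\|x_R\|\leq R$ such that either
$S'x_R=x_R$ or
\begin{equation}\label{e:ball}
2R\|x_R-S'x_R\|+E(x_R,\varphi)\leq\rho\|\varphi\|,
\quad\text{where }\varphi:=f(x_R)-a.
\end{equation}
\end{proposition}

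\begin{proof}
Let $B$ be the closed ball of radius $R$ about $0$. By Fact~\ref{f:Br},
$P_BS'$ has a fixed point $x=x_R$. If $S'x\neq x$, then $\|x\|=R$ and
$S'x=(1+\tau)x$ with $\tau>0$. Consequently,
\begin{equation}\label{e:ball1}
2R\|x-S'x\|\leq\|S'x\|^2-\|x\|^2.
\end{equation}
Firm nonexpansiveness gives $\scal{\varphi_i}{T_iy_i-T_iw_i}\geq0$, and
$T_iy_i=x-(L\varphi)_i-(La)_i$ by \eqref{e:z}. Thus
$g_i(x,\varphi)\geq-r\|\varphi\|$, where $r:=\max_i\|T_iw_i+(La)_i\|$. It
follows that $g_i(x,\varphi)\geq|g_i(x,\varphi)|-2r\|\varphi\|$. Since
$S'x=x-c\tp\varphi$, identity \eqref{e:quad} yields
$\|x\|^2-\|S'x\|^2\geq E(x,\varphi)-\rho\|\varphi\|$. Combine this with
\eqref{e:ball1}.
\end{proof}

\begin{proposition}\label{p:suff}
A nonexpansive formula without a flex in $X$ preserves asymptotic regularity
on $X$.
\end{proposition}

\begin{proof}
Suppose that $u_n=x_n-x_n'$ is bounded and that
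$\|u_n\|-\|Sx_n-Sx_n'\|\to0$. Put $\varphi^n:=f(x_n)-f(x_n')$. Then
$E(u_n,\varphi^n)\to0$ by \eqref{e:deficit}, and so $\varphi^n\to0$ by
\eqref{e:compact}. Hence $u_n-(Sx_n-Sx_n')=c\tp\varphi^n\to0$, and $S$ is
strongly nonexpansive.

Now let each $T_i$ be asymptotically regular, and let $\delta>0$. In
Proposition~\ref{p:ball} we may choose $w$ so that $\|c\tp a\|\leq\delta$.
Fix $\varepsilon>0$. If $S'x_R\neq x_R$, then \eqref{e:compact} and
\eqref{e:ball} give
$\|\varphi\|^2\leq\varepsilon^2R^2+\kappa_\varepsilon\rho\|\varphi\|$, so that
$\|\varphi\|\leq\varepsilon R+\kappa_\varepsilon\rho$. In either case,
\[
\|x_R-S'x_R\|\leq\frac{\rho}{2}
\Big(\varepsilon+\frac{\kappa_\varepsilon\rho}{R}\Big).
\]
Letting $R\to\infty$ and then $\varepsilon\to0$, we obtain
$\inf_x\|x-S'x\|=0$. Hence $\inf_x\|x-Sx\|\leq\delta$. As $\delta$ was
arbitrary, Fact~\ref{f:BR} applies.
\end{proof}

There are two ways for a formula to fail. The iterates may drift, or they may
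rotate.

\begin{proposition}\label{p:drift}
Let $(u,\varphi)$ be a closed flex in $X$ of a nonexpansive formula. Let
$T_i$ be the projector onto
$\{z\in X\mid\scal{\varphi_i}{z}=\|\varphi_i\|^2\}$, which is a hyperplane
if $\varphi_i\neq0$ and is $X$ otherwise. Then
\[
(\forall x\in X)\quad\scal{x-Sx}{u}=\sum_{i\in I}c_i\|\varphi_i\|^2>0.
\]
In particular, $\inf_x\|x-Sx\|>0$, and the formula does not preserve
asymptotic regularity on $X$.
\end{proposition}

\begin{proof}
Apply \eqref{e:polar} with $f=f(x)$. The left side is $\scal{x-Sx}{u}$. As
$f_i$ is a multiple of $\varphi_i$, we have $\scal{f_i}{u-(L\varphi)_i}=0$. By
\eqref{e:z}, $\scal{\varphi_i}{x-(Lf)_i}=\|\varphi_i\|^2$. Finally,
$W\varphi=0$.
\end{proof}

\begin{proposition}\label{p:rot}
Let $Y$ be a closed subspace of $X$ of even or infinite dimension, and let
$(u,\varphi)\in Y\times Y^m$ satisfy $g_i(u,\varphi)=0$ for all $i$. Suppose
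that $u':=u-c\tp\varphi$ satisfies $u'\neq u$ and $\|u'\|\geq\|u\|$. Then the
formula does not preserve asymptotic regularity on $X$.
\end{proposition}

\begin{proof}
Proposition~\ref{p:basic}\ref{p:basic2} shows that $u\neq0$. Write $Y$ as an
orthogonal sum of planes, one of which contains $u$ and $u'$, and identify
each plane isometrically with $\mathbb C$. This makes $Y$ a complex Hilbert
space with the same norm, in which $u'=\lambda u$ with $|\lambda|\geq1$.

Set $y_i:=u-\sum_{j<i}L_{ij}\varphi_j$. Then
$\|y_i\|^2-\|y_i-2\varphi_i\|^2=4g_i(u,\varphi)=0$. Hence there is a
complex-linear operator $N_i$ on $Y$, of rank and norm at most $1$, with
$N_iy_i=y_i-2\varphi_i$. The mappings $T_i:=\frac12(\Id+N_iP_Y)$ are firmly
nonexpansive and fix $0$, so they are asymptotically regular. By induction on
$i$, they give $f(u)=\varphi$, and thus $Su=\lambda u$. Since $S$ maps $Y$
complex-linearly into itself,
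$\|S^nu-S^{n+1}u\|=|\lambda|^n\|u-u'\|\not\to0$.
\end{proof}

Together, these propositions give the characterization.

\begin{theorem}\label{t:char}
Let $(L,c)$ be a formula.
\begin{enumerate}
\item\label{t:char1} Suppose that $\dim X$ is even or infinite. Then $(L,c)$
preserves asymptotic regularity on $X$ if and only if it is nonexpansive and
has no flex in $X$.
\item\label{t:char2} Suppose that $(L,c)$ is averaged and that $X$ is
arbitrary. Then $(L,c)$ preserves asymptotic regularity on $X$ if and only if
it has no flex in $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, sufficiency is Proposition~\ref{p:suff}.

\ref{t:char1}: Suppose that the formula preserves asymptotic regularity on
$X$. Proposition~\ref{p:rot}, with $Y$ a plane, verifies the hypothesis of
Proposition~\ref{p:plane}. Thus the formula is nonexpansive. Closed flexes are
excluded by Proposition~\ref{p:drift}. Any other flex has $u'\neq u$ and, by
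\eqref{e:quad}, $\|u'\|=\|u\|$. It is excluded by Proposition~\ref{p:rot}
with $Y=X$.

\ref{t:char2}: All flexes are closed, so Proposition~\ref{p:drift} applies.
\end{proof}

\begin{remark}
The construction in the proof of Proposition~\ref{p:rot} realizes every pair
$(u,\varphi)$ in the plane on which all $g_i$ vanish. By
Proposition~\ref{p:plane}, a formula is therefore nonexpansive exactly when
all its outputs on $\RR^2$ are nonexpansive. Applying this to $(L,c/\alpha)$,
we see that it is averaged exactly when, for some $\alpha\in\left]0,1\right[$,
all its outputs on $\RR^2$ are $\alpha$-averaged. Thus these properties are
decided in the plane.
\end{remark}

\begin{example}
The composition $T_m\cdots T_1$ has $L_{ij}=1$ for $j\leq i$ and $c_i=1$, so
$W$ is the identity matrix. A convex combination with positive weights $c_i$
has $L=\Id$ and $W=2\diag(c)-cc\tp\succeq\diag(c)$. In both cases $W$ is
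positive definite and there are no flexes. This recovers the two main
theorems of \cite{BMMW}.
\end{example}

\begin{example}
Let $m=2$, $\ell:=L_{21}$, and $\dim X\geq2$. The formula preserves asymptotic
regularity on $X$ if and only if
\[
0<c_1<2,\qquad0<c_2<2,\qquad c_2(\ell-c_1)^2\leq c_1(2-c_1)(2-c_2),
\]
and it is neither a relaxed Douglas--Rachford operator ($\ell=2$, $c_1=c_2$)
nor a convex combination of $2T_1-\Id$ and $2T_2-\Id$ ($\ell=0$, $c_1+c_2=2$).
\end{example}

\begin{proof}
We have $W_{jj}=c_j(2-c_j)$ and $W_{12}=c_2(\ell-c_1)$. So the displayed
conditions, with $c_j=2$ allowed, say that the formula is nonexpansive. Assume
this. If $c_j=2$, then $\varphi_j=u\neq0$, $\varphi_{3-j}=0$ is a flex.
Otherwise $\ker W$ is trivial or spanned by some $(1,r)$ with $r\neq0$. For
$\varphi=(\xi,r\xi)$, the equations $g_1=g_2=0$ read
$\scal{\xi}{u}=\|\xi\|^2=(\ell+r)\|\xi\|^2$. Hence a flex exists if and only
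if $v:=(1,1-\ell)\in\ker W$. With $\sigma:=c\tp v$, one computes
$Wv=(2-\ell-\sigma)c+\ell\sigma e_1$. This vanishes exactly when
$(\ell,\sigma)$ is $(2,0)$ or $(0,2)$, which are the two listed cases.
Whenever a flex exists, there is one in a line. Therefore the proof of
Theorem~\ref{t:char}\ref{t:char1} applies with $Y$ a plane.
\end{proof}

\section{Dimension}

For larger $m$, the equations \eqref{e:flex} can force many of the vectors
$\varphi_i$ to be linearly independent. The following change of variables
makes such formulas easier to write down.

\begin{proposition}\label{p:real}
Let $\Lambda\in\RR^{m\times m}$ be lower triangular with positive diagonal,
suppose that $H:=\Lambda+\Lambda\tp\succeq0$, and let $h\in\ran H$ have no
zero entry. Then there are a firm formula and an invertible diagonal matrix
$D$ such that, in every $X$, the pair $(u,\varphi)$ is a flex if and only if
$\psi:=D\varphi$ satisfies
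\begin{equation}\label{e:real}
\psi\neq0,\qquad H\psi=0,\qquad
(\forall i\in I)\;\;\scal{\psi_i}{h_iu-(\Lambda\psi)_i}=0.
\end{equation}
\end{proposition}

\begin{proof}
Since $h\in\ran H$, there is $\gamma>0$ with $H\succeq2\gamma hh\tp$. Put
\[
D:=\diag(h_i/\Lambda_{ii}),\qquad L:=\diag(h)^{-1}\Lambda D,\qquad
c:=\gamma Dh.
\]
Then $L$ has unit diagonal, $c_i=\gamma h_i^2/\Lambda_{ii}>0$, and
$\diag(c)L=\gamma D\Lambda D$. Hence $W=\gamma D(H-\gamma hh\tp)D$, and so
$cc\tp\preceq\frac{\gamma}{2}DHD\preceq W\preceq\gamma DHD$. Thus the formula
is firm, and $W\varphi=0$ is equivalent to $H\psi=0$. Finally,
$\scal{\psi_i}{h_iu-(\Lambda\psi)_i}=(c_i/\gamma)\,g_i(u,\varphi)$.
\end{proof}

\begin{proposition}\label{p:dim}
Let $d\geq2$ and $m=d(d+3)/2$. There is a firm formula that has a flex in $X$
if and only if $\dim X\geq d$. In that case it has a flex with all
$\varphi_i\neq0$.
\end{proposition}

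\begin{proof}
Put $N:=d(d+1)/2$, so that $m=N+d$. We shall choose $A\in\RR^{N\times d}$
without zero rows or columns, and $b\in\RR^N$, such that neither $b$ nor
$\beta:=A\tp b$ has a zero entry. Let $\Gamma:=A\tp A$ and
\[
H:=2\begin{pmatrix}\Id&-A\\-A\tp&\Gamma\end{pmatrix}\succeq0,\qquad
h:=\begin{pmatrix}b\\-\beta\end{pmatrix}
=\frac12H\begin{pmatrix}b\\0\end{pmatrix}.
\]
Let $\Lambda$ be the lower triangular matrix with $\Lambda+\Lambda\tp=H$, and
take the formula from Proposition~\ref{p:real}.

The solutions of $H\psi=0$ are the tuples $\psi=(A\xi,\xi)$ with $\xi\in X^d$.
For these, $(\Lambda\psi)_j=(A\xi)_j$ when $j\leq N$, and
\[
(\Lambda\psi)_{N+i}=-(\Lambda\tp\psi)_{N+i}
=-\Gamma_{ii}\xi_i-2\sum_{l>i}\Gamma_{il}\xi_l.
\]
Write $t_i:=\scal{\xi_i}{u}$ and $G_{il}:=\scal{\xi_i}{\xi_l}$. By
\eqref{e:real}, flexes correspond to the pairs $(u,\xi)$ with $\xi\neq0$ and
\begin{subequations}
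\begin{align}
b_j(At)_j&=(AGA\tp)_{jj}&&(1\leq j\leq N),\label{e:A}\\
\beta_it_i&=\Gamma_{ii}G_{ii}+2\sum_{l>i}\Gamma_{il}G_{il}
&&(1\leq i\leq d).\label{e:B}
\end{align}
\end{subequations}
It suffices to arrange two things. An orthonormal system $\xi$ with
$u=\sum_i\xi_i$ should be a solution, and in every solution with $\xi\neq0$
the vectors $\xi_1,\ldots,\xi_d$ should be linearly independent.

\emph{Case 1: $d=2$.} Let the rows of $A$ be $(2,2)$, $(1,-2)$, $(-2,1)$, and
let $b=(2,-5,-5)$. Then $\Gamma=9\Id$ and $\beta=(9,9)$, so \eqref{e:B} says
that $G_{ii}=t_i$. Given this, the first equation in \eqref{e:A} says that
$G_{12}=0$, and each of the other two says that $t_1=t_2$. Both requirements
follow.

\emph{Case 2: $d\geq3$.} Read indices modulo $d$, and call $i$ and $i+1$
adjacent. The rows of $A$ and the corresponding entries of $b$ are as follows:
\[
\begin{array}{lcl}
\text{row of }A&\text{entry of }b&\\ \hline
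e_i&1&\text{for }1\leq i\leq d,\\
e_i+2e_{i+1}&5/3&\text{for }1\leq i\leq d,\\
e_i+e_l&1&\text{for nonadjacent }i<l.
\end{array}
\]
There are $2d+d(d-3)/2=N$ rows. Moreover,
\[
\Gamma_{ii}=1+(1+4)+(d-3)=d+3,\qquad
\beta_i=1+\tfrac53(1+2)+(d-3)=d+3.
\]
The three groups of equations in \eqref{e:A} are together equivalent to
\begin{equation}\label{e:A2}
G_{ii}=t_i,\qquad G_{i,i+1}=\frac{t_i-t_{i+1}}{6},\qquad
G_{il}=0\;\text{ for nonadjacent }i<l.
\end{equation}
Given these, \eqref{e:B} becomes
\begin{equation}\label{e:B2}
\sum_{l>i}\Gamma_{il}G_{il}=0\qquad(1\leq i\leq d).
\end{equation}
Evidently $G=\Id$, $t=(1,\ldots,1)$ is a solution.

Now take any solution with $\xi\neq0$. For $2\leq i\leq d-1$, equation
\eqref{e:B2} reduces to $2G_{i,i+1}=0$. By \eqref{e:A2}, the vectors
$\xi_2,\ldots,\xi_d$ are thus pairwise orthogonal, and
$\|\xi_i\|^2=t_i=:\tau$ is the same for all $i\geq2$. Also,
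\begin{equation}\label{e:first}
G_{12}=-G_{1d}=\frac{t_1-\tau}{6},\qquad G_{1l}=0\quad(2<l<d).
\end{equation}
If one of $\xi_1$ and $\xi_2$ were zero, then $G_{12}=0$ would give
$t_1=\tau=0$, and hence $\xi=0$. So $t_1>0$ and $\tau>0$. If $\xi_1$ belonged
to the span of $\xi_2,\ldots,\xi_d$, then \eqref{e:first} would give
$\xi_1=(G_{12}/\tau)(\xi_2-\xi_d)$. Taking the inner product with $u$ yields
$t_1=0$, which is impossible. Hence $\xi_1,\ldots,\xi_d$ are linearly
independent.
\end{proof}

A bound in the other direction comes from rank reduction.

\begin{fact}[Barvinok and Pataki]\label{f:BP}
{\rm(See \cite{Bar} and \cite{Pat}.)}
If a system of $N$ affine equations for a real symmetric matrix has a
positive semidefinite solution, then it has one whose rank $r$ satisfies
$r(r+1)/2\leq N$.
\end{fact}

This brings us to the central result of the paper.

\begin{theorem}\label{t:dim}
Let $d\geq2$.
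\begin{enumerate}
\item\label{t:dim1} There is a firm formula with $m=d(d+3)/2$ that preserves
asymptotic regularity on $X$ if and only if $\dim X<d$. When $\dim X\geq d$,
there are projectors $T_1,\ldots,T_m$ onto hyperplanes for which
$\inf_x\|x-Sx\|>0$.
\item\label{t:dim2} If an averaged formula with $m\leq d(d+3)/2$ preserves
asymptotic regularity on $\RR^d$, then it does so on every Hilbert space.
\item\label{t:dim3} If $d$ is even and an arbitrary formula with $m<d(d+3)/2$
preserves asymptotic regularity on $\RR^d$, then it does so on every Hilbert
space.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:dim1}: Combine Propositions~\ref{p:dim}, \ref{p:suff}
and~\ref{p:drift}.

\ref{t:dim2} and \ref{t:dim3}: By Theorem~\ref{t:char}, the formula is
nonexpansive and has no flex in $\RR^d$. By Proposition~\ref{p:suff}, it
suffices to exclude a flex $(u,\varphi)$ in any other Hilbert space. Suppose
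that there is one, scaled so that $\|\varphi\|=1$. Let the columns of
$K\in\RR^{m\times k}$ be an orthonormal basis of $\ker W$, and write
$\varphi=K\xi$. The conditions
\[
\|\xi\|^2=1,\qquad g_i(u,K\xi)=0\quad(i\in I)
\]
are $m+1$ affine equations for the Gram matrix of $(u,\xi_1,\ldots,\xi_k)$.
If the formula is averaged, then $c\tp K=0$, and \eqref{e:quad} shows that
$\sum_ic_ig_i(u,K\xi)$ vanishes identically. One equation is then redundant.
So in both cases at most $d(d+3)/2$ equations remain. Since
$d(d+3)/2<(d+1)(d+2)/2$, Fact~\ref{f:BP} provides a positive semidefinite
solution of rank at most $d$. It is the Gram matrix of vectors in $\RR^d$,
and these give a flex in $\RR^d$, a contradiction.
\end{proof}

Thus, for averaged formulas in $d(d+3)/2$ mappings, testing in dimension $d$
suffices and testing in dimension $d-1$ does not. For example, there is a
firm formula in nine mappings that preserves asymptotic regularity in the
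plane and fails for nine planes in $\RR^3$.

\begin{corollary}\label{c:dim}
Let $d(m)$ be the least $d$ such that every formula in at most $m$ mappings
that preserves asymptotic regularity on $\RR^d$ does so on all Hilbert
spaces. Then $d(m)=\sqrt{2m}+O(1)$.
\end{corollary}

\begin{proof}
For $m\geq5$, let $d$ be the largest integer with $d(d+3)/2\leq m$. Parts
\ref{t:dim1} and \ref{t:dim3} of Theorem~\ref{t:dim} give
$d\leq d(m)\leq d+2$.
\end{proof}

\section{Rates}

A formula without flexes may still have extremely accurate approximate ones,
and then the drift of Proposition~\ref{p:drift} persists for a long time. We
produce such formulas by repeated squaring, the mechanism behind Sturm's
example for semidefinite error bounds \cite{St}. Throughout this section we
use that $\|S^nx-S^{n+1}x\|$ is nonincreasing in $n$ when $S$ is nonexpansive.

Fix $k\geq1$. Let $V\subseteq\RR^{4k}$ be the subspace of all vectors
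\begin{equation}\label{e:V}
\big(b_s+a_s,\;\;b_s-a_s,\;\;4b_s+b_{s+1}+2a_s,\;\;
4b_s+b_{s+1}-2a_s\big)_{s=1}^{k},
\end{equation}
where $a,b\in\RR^k$ and $b_{k+1}:=0$. We consider the formula
\begin{equation}\label{e:slow}
\boxed{\;m:=8k,\qquad L:=\begin{pmatrix}\Id&0\\2P_V&\Id\end{pmatrix},\qquad
c:=\frac1m(1,\ldots,1).\;}
\end{equation}

\begin{proposition}\label{p:slow}
The formula \eqref{e:slow} has the following properties, where $q:=2^{k+1}$.
\begin{enumerate}
\item\label{p:slow1} It is firm.
\item\label{p:slow2} It has no flex in any Hilbert space.
\item\label{p:slow3} Let $u:=e_1\in\RR^2$. For all sufficiently small
$\varepsilon>0$ there is $\varphi\in(\RR^2)^m$ such that $W\varphi=0$,
$\|\varphi_1\|=\varepsilon$, $\|\varphi\|\lesssim\varepsilon$, and
$|g_i(u,\varphi)|\lesssim\varepsilon^q$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{p:slow1}: We have $W=\frac2mZ-cc\tp$, where
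$Z:=\left(\begin{smallmatrix}\Id&P_V\\P_V&\Id\end{smallmatrix}\right)$. The
eigenvalues of $Z$ lie in $\{0,1,2\}$, and $\ker Z=\{(v,-v)\mid v\in V\}$.
Since $c\perp\ker Z$ and $\|c\|^2=1/m$, it follows that
$cc\tp\preceq\frac1mZ\preceq W\preceq\frac2mZ$.

\ref{p:slow2}: By these inequalities, $W\varphi=0$ means that
$\varphi=(\psi,-\psi)$, where $\psi$ has the form \eqref{e:V} with
$a_s,b_s\in X$. Then $L\varphi=(\psi,\psi)$. Writing
$\chi(w):=\scal{w}{u-w}$, we obtain
\begin{equation}\label{e:chi}
g_j(u,\varphi)=-g_{4k+j}(u,\varphi)=\chi(\psi_j)\qquad(1\leq j\leq4k).
\end{equation}
Suppose that all these numbers vanish. The identity
$\chi(b+a)+\chi(b-a)=2\chi(b)-2\|a\|^2$ gives
\[
\chi(b_s)=\|a_s\|^2\quad\text{and}\quad\chi(4b_s+b_{s+1})=4\|a_s\|^2.
\]
If $b_{s+1}=0$, then $0=4\chi(b_s)-\chi(4b_s)=12\|b_s\|^2$, so $b_s=0$ and
$a_s=0$. Downward induction from $s=k$ yields $\varphi=0$.

\ref{p:slow3}: By the implicit function theorem, the equation
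$\vartheta-8\beta\vartheta-\vartheta^2=12\beta^2$ has a solution
$\vartheta(\beta)=12\beta^2+O(\beta^3)$ near $\beta=0$. Set
$\beta_1:=\varepsilon^2$, $\beta_{s+1}:=\vartheta(\beta_s)$ for $s<k$, and
$\beta_{k+1}:=0$. For small $\varepsilon$ and $s\leq k$ we have
$0<\beta_s\lesssim\varepsilon^{2^s}$. Define $\psi$ by \eqref{e:V} with
\[
b_s:=\beta_se_1,\qquad a_s:=\sqrt{\beta_s-\beta_s^2}\;e_2,
\]
and let $\varphi:=(\psi,-\psi)$. Then $\|\varphi_1\|^2=\beta_1=\varepsilon^2$
and $\|\varphi\|\lesssim\varepsilon$. Furthermore, $\chi(b_s\pm a_s)=0$ and
\[
\chi(4b_s+b_{s+1}\pm2a_s)
=\beta_{s+1}-8\beta_s\beta_{s+1}-\beta_{s+1}^2-12\beta_s^2.
\]
The last expression is $0$ for $s<k$ and is $-12\beta_k^2$ for $s=k$. Now use
\eqref{e:chi}.
\end{proof}

Our lower bound on the rate follows.

\begin{theorem}\label{t:slow}
Let $k\geq1$. The firm formula \eqref{e:slow} in $8k$ mappings preserves
asymptotic regularity on every Hilbert space. Nevertheless, there is
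$\kappa>0$, depending only on $k$, for which the following hold.
\begin{enumerate}
\item\label{t:slow1} For every $n\geq1$ there are projectors
$T_1,\ldots,T_{8k}$ onto lines in $\RR^2$, each meeting the closed unit disk,
such that $\|S^n0-S^{n+1}0\|\geq\kappa\,n^{-1/(2^{k+1}-1)}$.
\item\label{t:slow2} There are projectors $T_1,\ldots,T_{8k}$ onto closed
affine subspaces of $\ell^2$ such that
\[
(\forall n\geq1)\quad\|S^n0-S^{n+1}0\|\geq\kappa\,n^{-1/2^k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Propositions~\ref{p:slow} and~\ref{p:suff}.

\ref{t:slow1}: Take $(u,\varphi)$ from Proposition~\ref{p:slow}\ref{p:slow3}
and put $\zeta_i:=u-(L\varphi)_i$. For small $\varepsilon$, all
$\|\zeta_i\|\geq1/2$. Let $T_i$ be the projector onto $p_i+\RR\zeta_i$, where
$p_1:=\varphi_1/\varepsilon$ and $p_i:=0$ for $i>1$.

Let $x\in\RR^2$ and $f=f(x)$. Then $f_i\perp\zeta_i$ and, by \eqref{e:z},
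$x-(Lf)_i=p_i+\tau_i\zeta_i$ for some $\tau_i\in\RR$.
Proposition~\ref{p:basic}\ref{p:basic5} gives $|\tau_i|\lesssim1+\|x\|$ and
$\|S0\|\lesssim1$. Since $W\varphi=0$ and $c\tp\varphi=0$, identity
\eqref{e:polar} becomes
\[
\scal{x-Sx}{u}=\frac1m\sum_{i\in I}\scal{\varphi_i}{p_i+\tau_i\zeta_i}
=\frac1m\Big(\varepsilon+\sum_{i\in I}\tau_i\,g_i(u,\varphi)\Big).
\]
For $x=S^n0$ we have $\|x\|\leq n\|S0\|\lesssim n$. Therefore
\[
\|S^n0-S^{n+1}0\|\geq\frac{\varepsilon}{m}
\big(1-\kappa_1n\varepsilon^{q-1}\big),
\]
where $\kappa_1$ depends only on $k$. Choose
$\varepsilon=\varepsilon_0n^{-1/(q-1)}$, with $\varepsilon_0>0$ small enough
for the preceding steps and such that $\kappa_1\varepsilon_0^{q-1}\leq1/2$.

\ref{t:slow2}: Regard $\ell^2$ as the orthogonal sum of planes indexed by
$\nu\geq1$. Let $C_{1,\nu},\ldots,C_{m,\nu}$ be the lines from \ref{t:slow1}
for $n=2^\nu$, and set
\[
C_i:=\{x\in\ell^2\mid(\forall\nu\geq1)\;\;x_\nu\in\nu^{-1}C_{i,\nu}\}.
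\]
These closed affine subspaces are nonempty because $\sum_\nu\nu^{-2}<\infty$.
Their projectors, and hence $S$, act plane by plane. In the $\nu$th plane the
orbit of $0$ is the orbit from \ref{t:slow1}, multiplied by $1/\nu$. Given
$n\geq1$, choose $\nu$ with $2^{\nu-1}\leq n<2^\nu$. Then
\[
\|S^n0-S^{n+1}0\|\geq\|S^{2^\nu}0-S^{2^\nu+1}0\|
\geq\frac{\kappa\,(2n)^{-1/(q-1)}}{1+\log_2n}.
\]
As $q-1>2^k$, the claim follows after decreasing $\kappa$.
\end{proof}

It remains to see that the exponent cannot be much smaller than this. The
following argument is facial reduction \cite{BW}, as used by Sturm \cite{St}.

\begin{proposition}\label{p:error}
Suppose that $(L,c)$ is any nonexpansive formula that has no flex in any
Hilbert space, and let $p:=2^m$. Then
\begin{equation}\label{e:error}
(\forall(u,\varphi)\in X\times X^m)\quad
\|\varphi\|^p\lesssim(\|u\|+\|\varphi\|)^{p-2}E(u,\varphi).
\end{equation}
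\end{proposition}

\begin{proof}
By homogeneity, we need only consider pairs with $\|u\|+\|\varphi\|=1$, so
that $E:=E(u,\varphi)\lesssim1$. The estimate
\begin{equation}\label{e:step}
\|\varphi-P_U\varphi\|\lesssim E^\theta
\end{equation}
holds for $U=\ker W$ and $\theta=1/2$. Here $\dim U\leq m-1$, since otherwise
$(u,(0,\ldots,0,u))$ would be a flex for every $u\neq0$.

Suppose that \eqref{e:step} holds for a subspace $\{0\}\neq U\subseteq\ker W$
and some $0<\theta\leq1/2$. Let $Q_i$ be the symmetric matrix of the quadratic
form $(t,v)\mapsto v_i(t-(Lv)_i)$ on $\RR\times U$, in coordinates given by
an orthonormal basis of $U$. No positive definite $G$ satisfies
$\tr(Q_iG)=0$ for all $i$, because vectors with Gram matrix $G$ would give a
flex. Separating the solution space of these equations from the open cone of
positive definite matrices, we find reals $\omega_i$ such that
$Q:=\sum_i\omega_iQ_i$ is nonzero and positive semidefinite. Its quadratic
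form vanishes at $(1,0)$. Hence $\ker Q=\RR\times U'$ for a proper subspace
$U'$ of $U$. Since the $g_i$ are Lipschitz on bounded sets,
\[
\|P_U\varphi-P_{U'}\varphi\|^2\lesssim\sum_{i\in I}\omega_i\,g_i(u,P_U\varphi)
\lesssim E+\|\varphi-P_U\varphi\|\lesssim E^\theta.
\]
Thus \eqref{e:step} holds for $U'$ and $\theta/2$. After at most $m-1$ such
steps the subspace is $\{0\}$, and $\|\varphi\|\lesssim E^{1/p}$.
\end{proof}

\begin{theorem}\label{t:upper}
Suppose that a formula in $m$ mappings preserves asymptotic regularity on
every Hilbert space, that each $T_i$ has a fixed point of norm at most $r$,
and that $\|x\|\leq r$, where $r>0$. Then
\[
(\forall n\geq1)\quad\|S^nx-S^{n+1}x\|\lesssim r\,n^{-1/4^m}.
\]
\end{theorem}

\begin{proof}
By scaling, let $r=1$. Theorem~\ref{t:char}, applied on $\ell^2$, shows that
Proposition~\ref{p:error} is available. Let $R\geq1$, and apply
Proposition~\ref{p:ball} with the given fixed points as $w_i$. Then $a=0$,
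$S'=S$ and $\rho\lesssim1$. By Proposition~\ref{p:basic}\ref{p:basic5},
$\varphi=f(x_R)$ satisfies $\|\varphi\|\lesssim R$. If $Sx_R\neq x_R$, then
\eqref{e:ball} and \eqref{e:error} give
$\|\varphi\|^p\lesssim R^{p-2}\|\varphi\|$. Using \eqref{e:ball} once more, we
obtain in either case
\[
\|x_R-Sx_R\|\lesssim R^{-1/(p-1)}.
\]
Put $u_j:=S^jx-S^jx_R$, so that $\|u_j\|\leq2R$. By
Proposition~\ref{p:basic}\ref{p:basic2}--\ref{p:basic3} and \eqref{e:error},
\[
\|u_j-u_{j+1}\|^p\lesssim R^{p-2}\big(\|u_j\|^2-\|u_{j+1}\|^2\big).
\]
Summing, we find $j<n$ with $\|u_j-u_{j+1}\|\lesssim Rn^{-1/p}$. Consequently,
\[
\|S^nx-S^{n+1}x\|\leq\|u_j-u_{j+1}\|+\|x_R-Sx_R\|
\lesssim Rn^{-1/p}+R^{-1/(p-1)}.
\]
The choice $R=n^{(p-1)/p^2}$ makes both terms equal to
$n^{-1/p^2}=n^{-1/4^m}$.
\end{proof}

\begin{remark}
Let $\theta(m)$ be the supremum of all $\theta$ such that
$\|S^nx-S^{n+1}x\|=O(n^{-\theta})$ whenever a formula in at most $m$ mappings
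preserves asymptotic regularity on all Hilbert spaces and each $T_i$ has a
fixed point. For $m\geq8$, Theorems~\ref{t:slow} and~\ref{t:upper} give
\[
4^{-m}\leq\theta(m)\leq2^{-\lfloor m/8\rfloor}.
\]
We have not determined the best constant in this exponent. Nor does
Theorem~\ref{t:char} settle the case of nonaveraged formulas in spaces of odd
dimension, where Proposition~\ref{p:suff} still gives a sufficient condition.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Bar} A.I.\ Barvinok, Problems of distance geometry and convex
properties of quadratic maps, \emph{Discrete Comput.\ Geom.}~13 (1995),
189--202.

\bibitem{B03} H.H.\ Bauschke, The composition of projections onto closed
convex sets in Hilbert space is asymptotically regular, \emph{Proc.\ Amer.\
Math.\ Soc.}~131 (2003), 141--146.

\bibitem{BCL} H.H.\ Bauschke, P.L.\ Combettes, and D.R.\ Luke, Finding best
approximation pairs relative to two closed convex sets in Hilbert spaces,
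\emph{J.\ Approx.\ Theory}~127 (2004), 178--192.

\bibitem{BMMW} H.H.\ Bauschke, V.\ Mart\'in-M\'arquez, S.M.\ Moffat, and
X.\ Wang, Compositions and convex combinations of asymptotically regular
firmly nonexpansive mappings are also asymptotically regular, \emph{Fixed
Point Theory Appl.}~2012:53; arXiv:1112.4923.

\bibitem{BMW} H.H.\ Bauschke, S.M.\ Moffat, and X.\ Wang, Near equality, near
convexity, sums of maximally monotone operators, and averages of firmly
nonexpansive mappings, arXiv:1105.0029.

\bibitem{BM} H.H.\ Bauschke and W.M.\ Moursi, On the minimal displacement
vector of compositions and convex combinations of nonexpansive mappings,
\emph{Found.\ Comput.\ Math.}~20 (2020), 1653--1666.

\bibitem{BW} J.M.\ Borwein and H.\ Wolkowicz, Regularizing the abstract convex
program, \emph{J.\ Math.\ Anal.\ Appl.}~83 (1981), 495--530.

\bibitem{Bro} F.E.\ Browder, Fixed-point theorems for noncompact mappings in
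Hilbert space, \emph{Proc.\ Nat.\ Acad.\ Sci.\ U.S.A.}~53 (1965), 1272--1276.

\bibitem{BR} R.E.\ Bruck and S.\ Reich, Nonexpansive projections and
resolvents of accretive operators in Banach spaces, \emph{Houston J.\
Math.}~3 (1977), 459--470.

\bibitem{BB} K.\ Burrage and J.C.\ Butcher, Stability criteria for implicit
Runge--Kutta methods, \emph{SIAM J.\ Numer.\ Anal.}~16 (1979), 46--57.

\bibitem{Cr} M.\ Crouzeix, Sur la B-stabilit\'e des m\'ethodes de
Runge--Kutta, \emph{Numer.\ Math.}~32 (1979), 75--82.

\bibitem{DJ} G.\ Dahlquist and R.\ Jeltsch, Generalized disks of
contractivity for explicit and implicit Runge--Kutta methods, Report
TRITA-NA-7906, Royal Institute of Technology, Stockholm, 1979.

\bibitem{Koh} U.\ Kohlenbach, A polynomial rate of asymptotic regularity for
compositions of projections in Hilbert space, \emph{Found.\ Comput.\
Math.}~19 (2019), 83--99.

\bibitem{MT} Y.\ Malitsky and M.K.\ Tam, Resolvent splitting for sums of
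monotone operators with minimal lifting, arXiv:2108.02897.

\bibitem{Pat} G.\ Pataki, On the rank of extreme matrices in semidefinite
programs and the multiplicity of optimal eigenvalues, \emph{Math.\ Oper.\
Res.}~23 (1998), 339--358.

\bibitem{Ryu} E.K.\ Ryu, Uniqueness of DRS as the 2 operator
resolvent-splitting and impossibility of 3 operator resolvent-splitting,
\emph{Math.\ Program.}~182 (2020), 233--273.

\bibitem{SZ} J.M.\ Sanz-Serna and K.C.\ Zygalakis, Contractivity of
Runge--Kutta methods for convex gradient systems, arXiv:1909.09971.

\bibitem{Sip1} A.\ Sipo\c{s}, Quantitative inconsistent feasibility for
averaged mappings, arXiv:2001.01513.

\bibitem{Sip2} A.\ Sipo\c{s}, The computational content of super strongly
nonexpansive mappings and uniformly monotone operators, arXiv:2303.02768.

\bibitem{St} J.F.\ Sturm, Error bounds for linear matrix inequalities,
\emph{SIAM J.\ Optim.}~10 (2000), 1228--1248.

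\end{thebibliography}

\end{document}
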